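# Exact Asymptotic Minimax Length of Confidence Intervals for the Value of an Optimal Roommate Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies inference on the largest welfare attainable by reallocating a population under known constraints. Bhattacharya (2006) gave one-sided asymptotic intervals for means and quantiles with a fixed number of types. For bounded outcomes and known assignment probabilities, I construct a two-sided interval that is valid at every sample size, for any constraint set and welfare functional, however many allocations are optimal or nearly so.

The main result concerns the roommate problem with $M\to\infty$ equally frequent types and $n\to\infty$ randomly formed rooms. For every nonconstant functional that is Lipschitz in the Kolmogorov distance on all distributions on $[0,1]$, the interval has asymptotically the smallest possible maximal length, including the constant. That length is the Kullback–Leibler modulus of continuity of the functional at radius $M^2\log M/(2n)$. Uniformly shrinking intervals therefore exist if and only if $n/(M^2\log M)\to\infty$. The same conclusions hold for quantiles when densities are bounded below. For the mean with variances at most $\sigma^2$, the minimax length is asymptotic to $\sigma M\sqrt{\log M/n}$ even for unequal type shares, provided their ratios are polynomially bounded in $M$ and all expected cell sizes grow faster than $\log M$.

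## 1 Introduction

A planner who has run a randomized pilot will want to know how much the best feasible reallocation could achieve. The answer depends on how finely she classifies people. Finer classes offer more scope for exploiting complementarities, but they leave fewer observations for each combination of classes. The sample optimum then favors combinations that were lucky in the pilot, and its value is too high. In some related problems much of this bias can be estimated and removed. To judge a confidence interval for the optimal value, one therefore needs to know how much of its length is due to the method and how much is forced by the data. This paper answers that question, to first order, for the pairing of roommates.

### 1.1 The allocation problem

I use the framework of Bhattacharya (2006). There are $m$ cells, and the outcome in cell $j$ has cdf $F_j$. An allocation is a probability vector $p$ in a known nonempty compact set $\mathcal P$. It produces the outcome distribution $F_p=\sum_jp_jF_j$.

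**Parameter of interest:** For a welfare functional $\nu$, the optimal value is
$$v=\sup_{p\in\mathcal P}\nu(F_p).$$

**Social objectives:** Let $\mathcal D$ be the set of all cdf's on $[0,1]$, and let $\|\cdot\|$ be the supremum norm. Except in section 4.3, each $F_j$ belongs to a known convex set $\mathcal F\subseteq\mathcal D$ on which $\nu$ is defined. Coverage requires nothing more. The results on length use the following condition.

**(L)** The functional $\nu$ is not constant on $\mathcal F$, and $|\nu(G)-\nu(G')|\le\Lambda\|G-G'\|$ for all $G,G'\in\mathcal F$.

**The sample:** The planner observes $n$ independent pairs $(J_i,Y_i)$. The probabilities $\delta_j=\Pr(J_i=j)>0$ are known, and $Y_i$ has cdf $F_j$ given $J_i=j$.

**Criterion:** Fix $\alpha\in(0,1/2)$. An interval $I$ is *honest* if $\Pr_F(v\in I)\ge1-\alpha$ for every $F\in\mathcal F^m$. Its *maximal length* is the supremum of $|I|$ over samples. The *minimax length* $L^*$ is the infimum of the maximal length over honest intervals. In all limits, $\mathcal F$, $\nu$ and $\alpha$ stay fixed.

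### 1.2 Examples

**Example 1 (roommates):** Students have $M$ types with known shares $\pi_1,\dots,\pi_M$, and each room holds two students. A cell is an unordered pair $ab$ of types, so $m=M(M+1)/2$. Call the cell *pure* if $a=b$ and *mixed* otherwise. The feasible set is given by
$$p\ge0,\qquad 2p_{aa}+\sum_{b\ne a}p_{ab}=2\pi_a\quad(a=1,\dots,M).\tag{1}$$
The pilot consists of $n$ rooms formed at random from the same population. Thus $\delta_{aa}=\pi_a^2$, and $\delta_{ab}=2\pi_a\pi_b$ for $a\neq b$. Equal shares arise when types are quantile groups of a score, as with the academic index in Bhattacharya's application.

**Example 2 (welfare criteria):** Condition (L) holds on $\mathcal D$ for the mean $\int_0^1(1-G)$, for Gini welfare $\int_0^1(1-G)^2$, and for the variance. The variance is not quasi-convex, so its maximum need not occur at an extreme point of $\mathcal P$. Quantiles satisfy (L) on the smaller class used in section 5.

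### 1.3 Discussion

Three points limit the scope of the results.

First, coverage is general, but optimality is proved only for Example 1 with $M\to\infty$. For functionals other than the mean it also requires equal shares.

Second, optimality refers to the worst case, and the remainders in the proofs vanish slowly. With few types and a well-separated optimum, the interval is conservative and the usual normal interval can be much shorter.

Third, there is one outcome per room. If a room reports two individual outcomes with unrestricted dependence, one can keep either at random. The lower bounds continue to apply because the two outcomes may coincide.

### 1.4 Plan of the paper

Section 2 compares the results with earlier work. Section 3 constructs the interval and proves its coverage. Section 4 gives the exact minimax length and extends the result for means to unequal shares and unbounded outcomes. Section 5 treats quantiles, and section 6 concludes. The appendix contains the longer proofs.

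## 2 Related Literature and Contributions

The starting point is Proposition 3 of Bhattacharya (2006), a draft of Bhattacharya (2009). With a fixed number of cells, it shows that the scaled error of the sample optimum converges to a maximum of Gaussian variables shifted by unknown gaps. The robust intervals derived from it are one-sided. Their simulation excludes gaps in a range just above $n^{-1/2}$, and their extension beyond the mean uses quasi-convexity. For bounded outcomes, Proposition 1 below removes these restrictions and holds in finite samples. The main contribution is Proposition 2, which shows that with many equally frequent types no honest procedure improves on its maximal length to first order.

Much has been learned about such parameters since 2006. Hirano and Porter (2012) ruled out regular estimation at points of nondifferentiability. Chernozhukov, Lee and Rosen (2013) and Ponomarev and Semenova (2025) give precision-corrected one-sided bounds. Whitehouse et al. (2025) treat optimal treatment values by smoothing. Building on Goff and Mbakop (2025), Budanova and Mbakop (2026) obtain asymptotically valid two-sided intervals of length $O(n^{-1/2})$ for linear programs, allowing estimated constraints as well. For matching, Hazard and Kitagawa (2025) prove upper bounds on the regret of a regularized policy. To my knowledge, neither the minimax rate nor the constant was known for the value of the roommate problem with growing $M$, even for the mean.

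The closest minimax result is that of Koch, Chou, Bibaut and Kallus (2026), who adapt Cai and Low (2011) to unconstrained binary treatment choice with many cells. In their Gaussian model, polynomial bias correction estimates the optimal value consistently with bounded information per cell, and they determine the rate. The roommate problem behaves differently. Its cell sizes must grow faster than $\log M$, and the constant can be determined along with the rate. Armstrong (2014) gives sharp minimax results for many moment inequalities. Mordant and Segers (2021) find the size of the maximum of a Gaussian assignment field, which corresponds to the bias of the sample optimum. Neither result says whether that bias can be removed in an allocation problem.

Several ingredients come from elsewhere.

- Describing minimax performance by a modulus of continuity is the approach of Donoho and Liu (1991), who use Hellinger distance.
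- Condition (L) follows Kock, Preinerstorfer and Veliyev (2022).
- The lower endpoint of my interval is related to the relative entropy bounds of Van Parys, Mohajerin Esfahani and Kuhn (2021).
- Priors with matching moments appear in Lepski, Nemirovski and Spokoiny (1999). Their use to hide an atom at zero follows work on support size, such as Wu and Yang (2019). Kapralov et al. (2020) prove related lower bounds for estimating matching size from sampled edges.
- Section 4.3 modifies the estimator of Catoni (2012) by means of an inequality of Delyon (2009).

The step that yields the exact constant is Lemma 3. It bounds a likelihood at complex values of a mixing proportion, which lets moment matching work all the way up to the Kullback–Leibler threshold.

## 3 A Two-sided Interval: Set-up

### 3.1 The modulus of continuity

Write $KL(H\|G)=\int\log(dH/dG)\,dH$, with value $\infty$ unless $H\ll G$. Write $kl(x,y)$ for this divergence between Bernoulli laws with means $x$ and $y$. Define
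$$\omega(t)=\sup\{\nu(G_1)-\nu(G_0):G_0,G_1\in\mathcal F,\ KL(G_1\|G_0)\le t\}.$$
An empirical cdf can have infinite divergence from the true cdf. I therefore also use the distance to a Kullback–Leibler ball, and the corresponding modulus:
$$e_t(G',G)=\inf\{\|G'-H\|:H\in\mathcal D,\ KL(H\|G)\le t\},$$
$$\omega(t,\varepsilon)=\sup\{\nu(G_1)-\nu(G_0):G_0,G_1\in\mathcal F,\ e_t(G_1,G_0)\le\varepsilon\}.$$
The function $e_t$ is at most $\|G'-G\|$ and is 1-Lipschitz in $G'$. It is jointly convex because the norm and $KL$ are.

**Lemma 1** *Assume (L). There is $c_0>0$ such that:*

*(i) $c_0\min(1,\sqrt t)\le\omega(t)\le\omega(t,\varepsilon)\le\Lambda\min(1,\sqrt t+\varepsilon)$ for all $t,\varepsilon\ge0$;*

*(ii) $\omega((1+x)t)\le\omega(t)+\Lambda x\sqrt t$ for all $x,t\ge0$;*

*(iii) $\omega(t)\to\sup_{\mathcal F}\nu-\inf_{\mathcal F}\nu$ as $t\to\infty$.*

**Proof.** Appendix ∎

### 3.2 Construction

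Let $U$ be the uniform cdf. Let $N_j$ be the number of observations in cell $j$ and $\hat F_j$ their empirical cdf, with $\hat F_j=U$ if $N_j=0$. Put $\hat F_p=\sum_jp_j\hat F_j$. Fix a radius $t\ge0$.

1. Call cell $j$ *thin* if $N_j<n\delta_j-(n\delta_j)^{3/4}$. Set
$$\varphi=\max_j e^{-\sqrt{n\delta_j}/2},\qquad\hat{\mathcal P}=\Big\{p\in\mathcal P:\sum_{j\text{ thin}}p_j\le3\varphi/\alpha\Big\}.$$

2. Independently across cells, let $\hat U_j$ be the empirical cdf of $N_j$ uniform draws. Put $W_j=e_t(\hat U_j,U)$, or $W_j=1$ if $N_j=0$. Let $c$ be the $(1-\alpha/3)$-quantile, given the counts, of
$$\max_{p\in\hat{\mathcal P}}\sum_jp_jW_j.$$
This distribution involves no unknown parameter.

3. Put
$$d(p)=\sum_{N_j=0}p_j+\Big(4+\sqrt{\tfrac12\log(3/\alpha)}\Big)\Big(\sum_{N_j>0}\frac{p_j^2}{N_j}\Big)^{1/2},\qquad\bar d=\max_{p\in\hat{\mathcal P}}d(p).$$

4. Report $\hat I=[\underline v,\bar v]$, where
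$$\underline v=\sup_{p\in\hat{\mathcal P}}\ \inf\{\nu(G):G\in\mathcal F,\ e_t(\hat F_p,G)\le c\},$$
$$\bar v=\sup_{p\in\hat{\mathcal P}}\ \sup\{\nu(G):G\in\mathcal F,\ \|\hat F_p-G\|\le d(p)\}.$$

If $\hat{\mathcal P}$ is empty or $\underline v>\bar v$, the interval is empty and has length zero. Should the endpoints fail to be measurable, coverage is read as an inner probability.

The endpoints are asymmetric for a reason. The lower one must guard against good luck at every allocation at once. The upper one need only guard against bad luck at a single optimal allocation.

### 3.3 Coverage

**Proposition 1** *(coverage) For every $n$, $m$, $\mathcal P$, $t\geq 0$, convex $\mathcal F\subseteq\mathcal D$ and functional $\nu$, the interval $\hat I$ is honest. Whenever it is nonempty,*
$$|\hat I|\le\omega(t,c+\bar d).$$

**Proof.** Appendix ∎

I will repeatedly use the Dvoretzky–Kiefer–Wolfowitz inequality with the constant of Massart (1990). For the empirical cdf $\hat U$ of $N$ uniform draws,
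$$\Pr(\|\hat U-U\|>x)\le2e^{-2Nx^2},\qquad\text{and hence}\qquad E\|\hat U-U\|\le2/\sqrt N.\tag{2}$$

**Corollary 1** *(fixed number of cells) If $m$ and $\delta$ are fixed, (L) holds and $t=0$, then $\hat I$ has maximal length $O(n^{-1/2})$.*

**Proof.** For large $n$, every cell that is not thin has $N_j\ge n\delta_j/2$. Thin cells have total weight $o(n^{-1/2})$ on $\hat{\mathcal P}$. So $\bar d=O(n^{-1/2})$, and $c=O(n^{-1/2})$ by (2) and Markov's inequality. Both bounds are uniform in the counts. Apply Lemma 1(i). ∎

## 4 Many Types: Asymptotic Properties

### 4.1 Exact length

In Example 1 with equal shares, a mixed cell has expected size $r=2n/M^2$. Define
$$t_n=\frac{\log M}{r}=\frac{M^2\log M}{2n},\qquad\zeta=(\log M)^{-1/8},$$
and compute $\hat I$ with radius $t=(1+3\zeta)t_n$.

**Proposition 2** *(exact minimax length) Consider Example 1 with $\pi_a=1/M$. Let $\mathcal F\subseteq\mathcal D$ be convex, assume (L), and let $n,M\to\infty$.*

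*(i) For every sequence of honest intervals $I$ and every $\epsilon>0$,*
$$\liminf\ \sup_{F\in\mathcal F^m}\Pr{}_F\big(|I|\ge(1-\epsilon)\,\omega(t_n)\big)\ge1-2\alpha.$$
*In particular, $L^*\ge(1-o(1))\,\omega(t_n)$.*

*(ii) If $t_n$ is bounded, there is a nonrandom positive sequence $\varepsilon_n=o(\sqrt{t_n})$ such that $|\hat I|\le\omega(t,\varepsilon_n)$ for every sample.*

*(iii) If $\mathcal F=\mathcal D$, then, whatever the relative growth of $n$ and $M$,*
$$L^*=(1+o(1))\ \omega\!\left(\frac{M^2\log M}{2n}\right),$$
*and the maximal length of $\hat I$ is $(1+o(1))L^*$.*

**Proof.** Appendix ∎

The leading term does not depend on $\alpha$. It measures uncertainty about the selection bias, which dominates ordinary sampling variation.

**Corollary 2** *Under the hypotheses of Proposition 2, $L^*$ is of exact order $\min\{1,M\sqrt{\log M/n}\}$. Thus $L^*\to0$ if and only if $n/(M^2\log M)\to\infty$. For the mean on $\mathcal D$,*
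$$L^*=(1+o(1))\max\{y-x:x,y\in[0,1],\ kl(y,x)\le t_n\}.$$

**Proof.** The order follows from Proposition 2(i), (ii) and Lemma 1(i), using $|\hat I|\le\Lambda$ along subsequences with $t_n\to\infty$. For the mean, replace an outcome $Y$ by a Bernoulli draw with success probability $Y$. This preserves means and cannot increase $KL$, so Bernoulli laws attain $\omega$. ∎

### 4.2 The two ingredients

The upper bound rests on the fact that an empirical cdf rarely lies far from a Kullback–Leibler ball around the truth.

**Lemma 2** *Let $\hat U$ be the empirical cdf of $N$ uniform draws. For $t>0$, $\zeta\in(0,1)$ and an integer $k\ge2$, put $\kappa=(t+\log2)/\log k$. Then*
$$\Pr\big(e_t(\hat U,U)>\sqrt{\kappa t}\big)\le\zeta^{-(k-1)}e^{-(1-\zeta)Nt}+2ke^{-2Nt}.$$

**Proof.** Appendix ∎

When $Nt$ slightly exceeds $\log M$, only $o(M)$ cells are exceptional. No cell has weight above $2/M$, so these cells matter little.

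For the lower bound, the obvious comparison is between a population with identical cells and one with a hidden perfect matching of better cells. That comparison is too weak. If the better cells have means higher by $h$, the overall sample mean detects them once $h$ is much larger than $M/\sqrt n$, and the factor $\sqrt{\log M}$ is lost. I instead put better cells in both populations. In one they are concentrated on a few types, so the constraints (1) prevent the planner from using them. In the other they are spread over almost all types.

A *matching* in a zero-one matrix is a set of ones with no two in the same row or column.

**Lemma 3** *Fix $\eta\in(0,1/4)$ and $B\ge1$. The following holds for all $M\ge M_0(\eta,B)$. Let $K$ be an integer with $M/(\log M)^4\le K\le M$. Let $r'>0$, and let $G_0,G_1$ be distributions with*
$$dG_1/dG_0\le B,\qquad r'\,KL(G_1\|G_0)\le(1-\eta)\log M.$$
*Given $\theta\in\{0,1\}^{K\times K}$, observe for each entry $(i,l)$ an independent Poisson process with intensity $r'G_{\theta_{il}}$. There are priors $\Pi_0,\Pi_1$ on $\theta$ such that:*

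*(a) under $\Pi_0$, the expected number of nonzero rows is at most $\eta K$;*

*(b) under $\Pi_1$, the expected size of a largest matching is at least $(1-\eta)K$;*

*(c) the two marginal laws of the observations are within $K/M^2$ in total variation.*

**Proof.** Appendix ∎

### 4.3 Extension: unequal shares and unbounded outcomes

For the mean, neither equal shares nor bounded outcomes are needed. In this subsection $\mathcal F$ consists of all distributions on $\mathbb R$ with variance at most a known $\sigma^2>0$. The value is $v=\max_{\mathcal P}p'g$, where $g_j$ is the mean of $F_j$.

**Proposition 3** *(means) Consider Example 1 with $M\to\infty$. Suppose that $\max_a\pi_a/\min_a\pi_a\le M^A$ for a fixed $A$, and that $n\min_a\pi_a^2/\log M\to\infty$. Then*
$$L^*=(1+o(1))\,\sigma M\sqrt{\frac{\log M}{n}}.$$
*If instead $\mathcal F=\mathcal D$, the same formula holds with $\sigma=1/2$.*

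**Proof.** Appendix ∎

The shares do not appear in the answer. A rare type is measured less precisely, but it also carries less weight, and the two effects cancel. The upper bound uses the original linear program with robust estimates in place of the cell averages.

## 5 Quantiles

Fix $\tau,\beta\in(0,1)$ and let $\nu(G)=\inf\{y:G(y)\ge\tau\}$. Proposition 1 gives coverage without any smoothness assumption. Short intervals require that the cdf not be flat, so I take
$$\mathcal F_\beta=\{\beta U+(1-\beta)G:G\in\mathcal D\}.$$
This convex class contains all distributions on $[0,1]$ with density at least $\beta$.

Suppose $G_0,G_1\in\mathcal F_\beta$ have quantiles $q_0<q_1$. Then
$$G_1(y)<\tau\quad\text{and}\quad G_0(y)\ge\tau+\beta(y-q_0)\qquad\text{for }q_0\le y<q_1.\tag{3}$$
Hence (L) holds with $\Lambda=1/\beta$.

**Proposition 4** *(quantiles) Consider Example 1 with equal shares, $\mathcal F=\mathcal F_\beta$ and the $\tau$-quantile. As $n,M\to\infty$, both $L^*$ and the maximal length of $\hat I$ equal $(1+o(1))\,\omega(t_n)$. If also $n/(M^2\log M)\to\infty$, then*
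$$L^*=(1+o(1))\,\frac{\sqrt{\tau(1-\tau)}}{\beta}\,M\sqrt{\frac{\log M}{n}}.$$

**Proof.** Appendix ∎

## 6 Conclusion

With bounded outcomes and a known design, two-sided inference on an optimal allocation value needs no assumption about ties or about the shape of the welfare functional. In the roommate problem with many equally frequent types, its worst-case cost is known exactly to first order. For Lipschitz functionals on $\mathcal D$, and for quantiles on $\mathcal F_\beta$, the cost is the largest welfare gain that fits within a Kullback–Leibler budget of $\log M$ per cell. A pilot must therefore have many more than $M^2\log M$ rooms to guarantee a short interval, whatever bias correction is used. Exact constants for other constraint sets, and for nonlinear functionals with unequal shares, are not obtained here.

## 7 Appendix

### 7.1 Proofs

**Lemma 1:**

**Proof.** For $G_0,G_1\in\mathcal F$, write $G_s=(1-s)G_0+sG_1$.

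(i) The upper bounds follow from the definitions, (L) and Pinsker's inequality. For the lower bound, take $t>0$ and fix $G_0,G_1$ with $\nu(G_1)>\nu(G_0)$. By (L), there is $s_0\in(0,1/2)$ with $\Delta=\nu(G_{1-s_0})-\nu(G_{s_0})>0$.

Let $f_0,f_1$ be densities with respect to a common measure. For $s,s'\in[s_0,1-s_0]$, bounding $KL$ by the chi-square divergence gives
$$KL(G_{s'}\|G_s)\le(s'-s)^2\int\frac{(f_1-f_0)^2}{s_0(f_0+f_1)}\le\frac{2(s'-s)^2}{s_0}.$$
Divide $[s_0,1-s_0]$ into $N=\lceil\sqrt{2/(s_0t)}\rceil$ equal steps. Each step has divergence at most $t$, and some step raises $\nu$ by at least $\Delta/N$. This proves the lower bound.

(ii) Suppose $KL(G_1\|G_0)\le(1+x)t$ and put $s=1/(1+x)$. By convexity, $KL(G_s\|G_0)\le t$. Also $\|G_1-G_s\|=x\|G_s-G_0\|\le x\sqrt t$. Now use (L).

(iii) For any pair and any $s\in(0,1)$, we have $KL(G_1\|G_s)\le\log(1/s)$ and $|\nu(G_s)-\nu(G_0)|\le\Lambda s$. Take $s=e^{-t}$. ∎

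**Proposition 1:**

**Proof.** *Lower endpoint.* Condition on the counts, and represent the outcomes in cell $j$ as $F_j^{-1}$ applied to independent uniform draws. For a nonempty cell, $\hat F_j=\hat U_j\circ F_j$ on $[0,1]$.

Suppose $KL(H\|U)\le t$. The image of $H$ under $F_j^{-1}$ has cdf $H\circ F_j$. Its divergence from $F_j$ is at most $t$ by data processing, and its distance from $\hat F_j$ is at most $\|H-\hat U_j\|$. Thus $e_t(\hat F_j,F_j)\le W_j$. The same bound is trivial for empty cells.

By joint convexity, $e_t(\hat F_p,F_p)\le\sum_jp_jW_j$ for all $p$. So with probability at least $1-\alpha/3$, we have $e_t(\hat F_p,F_p)\le c$ for every $p\in\hat{\mathcal P}$. Since $F_p\in\mathcal F$, this event implies $\underline v\le v$.

*Upper endpoint.* Fix $p\in\mathcal P$. By the binomial Chernoff bound, each cell is thin with probability at most $\varphi$. Markov's inequality then gives $\Pr(p\notin\hat{\mathcal P})\le\alpha/3$.

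Given the counts, put
$$X=\Big\|\sum_{N_j>0}p_j(\hat F_j-F_j)\Big\|,\qquad s^2=\sum_{N_j>0}p_j^2/N_j.$$
Symmetrization with independent random signs $\epsilon_i$ gives
$$EX\le2E\sup_y\Big|\sum_i\epsilon_i\frac{p_{J_i}}{N_{J_i}}1(Y_i\le y)\Big|\le4s.$$
For the last step, order the outcomes and apply Doob's $L^2$ inequality to the partial sums.

Changing one outcome in cell $j$ changes $X$ by at most $p_j/N_j$. The bounded differences inequality therefore gives $\Pr(X>4s+xs)\le e^{-2x^2}$. Empty cells add at most $\sum_{N_j=0}p_j$ to $\|\hat F_p-F_p\|$. Hence $\|\hat F_p-F_p\|\le d(p)$ with probability at least $1-\alpha/3$.

It follows that $\Pr(\bar v\ge\nu(F_p))\ge1-2\alpha/3$. Letting $\nu(F_p)$ increase to $v$ gives $\Pr(\bar v\ge v)\ge1-2\alpha/3$. Together with the lower endpoint, this proves honesty.

*Length.* Suppose $\hat I$ is nonempty. Take $p\in\hat{\mathcal P}$ and $G_1\in\mathcal F$ with $\|\hat F_p-G_1\|\le d(p)$. Every $G_0\in\mathcal F$ with $e_t(\hat F_p,G_0)\le c$ satisfies $e_t(G_1,G_0)\le c+\bar d$. Therefore $\underline v\ge\nu(G_1)-\omega(t,c+\bar d)$. Take the supremum over $p$ and $G_1$. ∎

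**Lemma 2:**

**Proof.** Divide $[0,1]$ into $k$ equal bins, with sample frequencies $q_1,\dots,q_k$. Let $H$ spread mass $q_l$ uniformly over bin $l$. Then $V=KL(H\|U)=\sum_lq_l\log(kq_l)$.

Theorem I.3 of Agrawal (2020) states that the divergence $V$ of the empirical law of $N$ draws from their true law on $k$ points satisfies
$$Ee^{\lambda NV}\le(1-\lambda)^{-(k-1)}\qquad(0\le\lambda<1).$$
Taking $\lambda=1-\zeta$ bounds $\Pr(V>t)$ by the first term in the lemma.

Now condition on frequencies with $V\le t$. Since $V\ge kl(q_l,1/k)\ge q_l\log k-\log2$, every $q_l$ is at most $\kappa$. The cdf's $\hat U$ and $H$ agree at the ends of the bins. Within a nonempty bin $l$, their largest difference is $q_l$ times the Kolmogorov statistic of $Nq_l$ uniform draws. By (2), it exceeds $\sqrt{\kappa t}$ with probability at most $2e^{-2N\kappa t/q_l}\le2e^{-2Nt}$. Sum over the bins, and note that $e_t(\hat U,U)\le\|\hat U-H\|$ when $V\le t$. ∎

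**Lemma 3:**

**Proof.** *Step 1: one entry.* Choose $\gamma\in(0,1)$, depending only on $\eta$ and $B$, such that
$$(1+\gamma)B^\gamma(1-\eta)\le1-\eta/2.$$
For $0\le x\le B$,
$$x^{1+\gamma}-1-(1+\gamma)(x-1)\le\gamma(1+\gamma)B^\gamma(x\log x-x+1).\tag{4}$$
Indeed, both sides and their first derivatives vanish at $x=1$, and their second derivatives are ordered on $(0,B]$.

Let $f=dG_1/dG_0$, and let $E_0$ denote expectation when $\theta=0$. The likelihood ratio for one entry is $\ell=\prod f(Y)$, where the product runs over the points of its process. Integrating (4) at $x=f$ against $G_0$ gives
$$E_0\ell^{1+\gamma}=\exp\Big(r'\int(f^{1+\gamma}-1)\,dG_0\Big)\le M^{\gamma(1-\eta/2)}.$$
Consequently $E_0|\ell-1|^{1+\gamma}\le2M^{\gamma(1-\eta/2)}$.

*Step 2: one row.* Suppose the $K$ entries of a row are independent Bernoulli$(x)$ variables. The likelihood ratio of the row's observations is then $R(x)$, where
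$$R(z)=\prod_{l=1}^K\big(1+z(\ell_l-1)\big)=\sum_{s=0}^KA_sz^s.$$
Every complex $w$ satisfies
$$|1+w|\le1+\operatorname{Re}w+2|w|^{1+\gamma}.$$
For $|w|\le1$ this follows from $|1+w|\le1+\operatorname{Re}w+|w|^2/2$. For $|w|>1$ it follows from the triangle inequality.

Put $\rho=M^{-1+\gamma\eta/4}$. Since $E_0(\ell-1)=0$, independence and Step 1 give, for complex $z$ with $|z|=\rho$,
$$E_0|R(z)|\le\exp\big(4K\rho^{1+\gamma}M^{\gamma(1-\eta/2)}\big)\le\exp\big(4M^{-\gamma\eta(1-\gamma)/4}\big)\le e^4.$$
Cauchy's formula and Fubini's theorem now yield $E_0|A_s|\le e^4\rho^{-s}$.

Let $D=\lceil4\log M\rceil$. If probability measures $\mu_0,\mu_1$ on $[0,\rho/2]$ have the same moments up to order $D$, then for large $M$
$$E_0\Big|\int R\,d\mu_1-\int R\,d\mu_0\Big|\le e^4\sum_{s>D}2^{-s}\le M^{-2}.\tag{5}$$

*Step 3: matching the moments.* Let $u=\eta/7$. Lagrange interpolation at the nodes $u,1^2,2^2,\dots,D^2$ gives
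$$h(0)=w_0h(u)+\sum_{s=1}^Dw_sh(s^2)$$
for every polynomial $h$ of degree at most $D$. Here $w_0=\prod_{s=1}^Ds^2/(s^2-u)>0$. For $1\le s\le D$,
$$|w_s|=\frac{u}{s^2-u}\prod_{\substack{1\le i\le D\\ i\ne s}}\frac{i^2}{|i^2-s^2|}=\frac{u}{s^2-u}\cdot\frac{2(D!)^2}{(D-s)!\,(D+s)!}\le\frac{4u}{s^2}.$$
Thus $\sum_{s\ge1}|w_s|\le\eta$.

Move the terms with $w_s<0$ to the left side of the interpolation identity. The two sides then define positive measures with the same moments of orders $0,\dots,D$. Their common total mass lies in $[1,1+\eta]$. Normalize them, and multiply all support points by $1/(u\eta K)$.

This gives probability measures $\mu_0,\mu_1$ such that $\mu_0(\{0\})\ge1-\eta$ and $\mu_1$ is supported on $[1/(\eta K),\infty)$. All support points are at most $D^2/(u\eta K)=O((\log M)^6/M)$. This is below $\rho/2$ for large $M$, so (5) applies.

*Step 4: the priors.* For $k=0,1$, define $\Pi_k$ as follows. Independently for each row, draw $x$ from $\mu_k$ and fill the row with independent Bernoulli$(x)$ entries. Part (a) follows from $\mu_0(\{0\})\ge1-\eta$. Part (c) follows by summing (5) over the rows.

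For (b), visit the rows in order, and match each to an unused column containing a one whenever possible. At row $i$ at least $K-i+1$ columns are unused, and the row is independent of the earlier rows. The expected number of unmatched rows is therefore at most
$$\sum_{s\ge1}\Big(1-\frac1{\eta K}\Big)^s\le\eta K.\qquad∎$$

**Proposition 2:**

**Proof.** *Part (i).* Fix a small $\eta>0$ and write $s_n=\min(1,\sqrt{t_n})$. Choose $G,G_1\in\mathcal F$ with
$$KL(G_1\|G)\le t_n,\qquad\nu(G_1)-\nu(G)\ge(1-\eta)\,\omega(t_n).$$
Put $G_0=(1-2\eta)G+2\eta G_1\in\mathcal F$. Then
$$dG_1/dG_0\le1/(2\eta),\qquad KL(G_1\|G_0)\le(1-2\eta)t_n,\qquad\|G_1-G_0\|\le\|G_1-G\|\le s_n.$$

Consider an experiment with a Poisson number of rooms, of mean $(1+\eta)n$. Its cells give independent Poisson processes, and each mixed cell has expected size $r'=(1+\eta)r$. Since $(1+\eta)(1-2\eta)\le1-\eta$, Lemma 3 applies with $K=\lfloor M/2\rfloor$.

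Give the cell with types $i$ and $K+l$ the distribution $G_{\theta_{il}}$, for $1\le i,l\le K$. Give every other cell $G_0$. Let $\mathbb P_0,\mathbb P_1$ denote probabilities under the two priors. The corresponding laws of the data differ by at most $1/M$ in total variation.

Every $F_p$ equals $(1-x)G_0+xG_1$, where $x$ is the weight on cells with $\theta_{il}=1$. By (1), each row carries weight at most $2/M$. By Lemma 3(a) and Markov's inequality, with $\mathbb P_0$-probability at least $1-\sqrt\eta$ every feasible allocation has $x\le\sqrt\eta$. On this event,
$$v\le v_0:=\nu(G_0)+\Lambda\sqrt\eta\,s_n.$$

By Lemma 3(b), with $\mathbb P_1$-probability at least $1-\sqrt\eta$ there is a matching of size at least $(1-\sqrt\eta)K$. Put weight $2/M$ on each of its cells, and weight $1/M$ on the pure cell of each remaining type. This allocation is feasible and has $x\ge1-2\sqrt\eta$ for large $M$. On this event,
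$$v\ge v_1:=\nu(G_1)-2\Lambda\sqrt\eta\,s_n.$$
By Lemma 1(i), for a constant $C$ depending only on $\Lambda/c_0$,
$$v_1-v_0\ge(1-\eta)\,\omega(t_n)-\Lambda(2\eta+3\sqrt\eta)s_n\ge(1-C\sqrt\eta)\,\omega(t_n).$$

The Poisson sample has at least $n$ rooms with probability tending to one. When it does, order the rooms at random and apply the honest interval $I$ to the first $n$. Otherwise take $I$ to be empty. Let $\mathcal E_0$ be the event that $I$ meets $(-\infty,v_0]$, and $\mathcal E_1$ the event that it meets $[v_1,\infty)$.

Honesty gives $\mathbb P_k(\mathcal E_k)\ge1-\alpha-\sqrt\eta-o(1)$ for $k=0,1$. Using the total variation bound for $\mathcal E_1$, we obtain
$$\mathbb P_0(|I|\ge v_1-v_0)\ge\mathbb P_0(\mathcal E_0\cap\mathcal E_1)\ge1-2\alpha-2\sqrt\eta-o(1).\tag{6}$$
The left side is at most $\sup_F\Pr_F(|I|\ge v_1-v_0)$ in the original experiment. Letting $\eta\downarrow0$ proves (i).

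*Part (ii).* Since $t_n$ is bounded, $r$ is at least a constant times $\log M$. Therefore
$$r^{-1/4}=o(\zeta),\qquad\varphi=o(r^{-1/2}),\qquad r^{-1/2}=o(\sqrt{t_n}).$$
Condition on any counts for which $\hat{\mathcal P}$ is nonempty. All bounds below are uniform in these counts.

For large $M$, empty cells are thin, and all other cells that are not thin have $N_j\ge r/4$. On $\hat{\mathcal P}$ we thus have $\sum_{N_j>0}p_j^2/N_j\le(3\varphi/\alpha)^2+4/r$. It follows that $\bar d=o(\sqrt{t_n})$.

Apply Lemma 2 with $k=\lceil\sqrt{\log M}\rceil$. Then $\kappa\to0$ and $\zeta^{-(k-1)}=M^{o(\zeta)}$. A mixed cell that is not thin has $N_j\ge r(1-r^{-1/4})$, so
$$(1-\zeta)N_jt\ge(1+2\zeta-o(\zeta))\log M.$$
For large $M$, such a cell has $\Pr(W_j>\sqrt{\kappa t})\le M^{-1-\zeta}$. Let $Z$ count the cells of this kind in which $W_j>\sqrt{\kappa t}$. Then $EZ\le M^{1-\zeta}$.

By (2), with probability at least $1-M^{-2}$, all mixed cells that are not thin also satisfy $W_j\le2\sqrt{t_n}$. Mixed cells have weight at most $2/M$, and pure cells at most $1/M$. On this event,
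$$\max_{p\in\hat{\mathcal P}}\sum_jp_jW_j\le\frac{3\varphi}{\alpha}+\sqrt{\kappa t}+\frac{4\sqrt{t_n}}{M}Z+\frac1M\sum_{j\text{ pure, not thin}}W_j.$$
The first two terms are $o(\sqrt{t_n})$. The last two have expectations at most $4\sqrt{t_n}M^{-\zeta}$ and $4/\sqrt r$, which are also $o(\sqrt{t_n})$. Markov's inequality gives $c=o(\sqrt{t_n})$. Proposition 1 now yields (ii).

*Part (iii).* By (i) and the honesty of $\hat I$, it suffices to bound its maximal length by $(1+o(1))\,\omega(t_n)$. Passing to subsequences, assume that $t_n$ is bounded or tends to infinity.

In the first case, (L) on $\mathcal D$ gives $\omega(t,\varepsilon)\le\omega(t)+\Lambda\varepsilon$. Part (ii) and Lemma 1 then give
$$|\hat I|\le\omega(t_n)+3\Lambda\zeta\sqrt{t_n}+\Lambda\varepsilon_n=(1+o(1))\,\omega(t_n).$$
In the second case, use $|\hat I|\le\sup\nu-\inf\nu$ and Lemma 1(iii). ∎

**Proposition 3:**

**Proof.** Write $w_n=\sigma M\sqrt{\log M/n}$ and fix a small $\eta>0$.

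*Upper bound.* All probability bounds in this part are uniform in $F$. By Chernoff's inequality, with probability tending to one every cell has $N_j\ge(1-\eta)n\delta_j$. On this event, reserve $n_j=\lfloor(1-2\eta)n\delta_j\rfloor$ observations in cell $j$. Off this event, report the empty interval.

Split the other observations of the cell into $\lceil24\log M\rceil$ equal groups, discarding any remainder. Let $\tilde g_j$ be the median of the group means. The group sizes tend to infinity uniformly. By Chebyshev's inequality, a group mean has error above $2\sigma/\sqrt{\text{group size}}$ with probability at most $1/4$. By Hoeffding's inequality, $\tilde g_j$ has such an error with probability at most $M^{-3}$.

So with probability tending to one, every cell satisfies
$$\int(y-\tilde g_j)^2\,dF_j(y)\le\sigma_1^2:=(1+\eta)\sigma^2.$$
Condition on counts and preliminary estimates with these properties.

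Let $\psi(x)=\log(1+x+x^2/3)$. Then $|\psi'|\le2$. Also $\psi(x)\ge x-x^2/6$, which is Delyon's inequality. To check it, note that the difference vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. Define
$$h_j=\sigma_1\sqrt{\frac{2\log M}{n_j}},\qquad\lambda_j=\frac{h_j}{\sigma_1^2},\qquad\hat g_j=\tilde g_j+\frac{h_j}{6}+\frac1{n_j\lambda_j}\sum_i\psi\big(\lambda_j(Y_i-\tilde g_j)\big),$$
where the sum runs over the reserved observations.

The errors $\xi_j=\hat g_j-g_j$ are conditionally independent, and
$$E\xi_j\ge0,\qquad\operatorname{Var}\xi_j\le\frac{2h_j^2}{\log M},\qquad E\exp\{n_j\lambda_j(\xi_j-h_j/2)\}\le1.\tag{7}$$
The first two bounds follow from the two properties of $\psi$. The third follows from
$$Ee^{\psi(\lambda_j(Y-\tilde g_j))}\le\exp\{\lambda_j(g_j-\tilde g_j)+\lambda_jh_j/3\}.$$

Put $u_j=h_j$ for mixed cells and $u_j=h_j/2$ for pure cells. Since $n_j\lambda_jh_j=2\log M$ and $x_+\le e^x$, (7) gives
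$$E(\xi_j-u_j)_+\le\begin{cases}h_j/(2M\log M)&\text{if }j\text{ is mixed},\\ h_j/(2\log M)&\text{if }j\text{ is pure}.\end{cases}$$
Let $\bar p_j=\max_{\mathcal P}p_j$. By (1), $\bar p_{ab}\le2\sqrt{\pi_a\pi_b}$, so $\bar p_jh_j=O(w_n/M)$ uniformly in $j$. Hence
$$E\sum_j\bar p_j(\xi_j-u_j)_+=O(w_n/\log M).$$

Let $C_\eta=\sqrt{(1+\eta)/(1-2\eta)}$. Every cell satisfies $u_{ab}\le(C_\eta+o(1))\,w_n/(M\sqrt{\pi_a\pi_b})$. Every feasible $p$ satisfies
$$\sum_{a\le b}\frac{p_{ab}}{\sqrt{\pi_a\pi_b}}\le\sum_{a\le b}\frac{p_{ab}}2\Big(\frac1{\pi_a}+\frac1{\pi_b}\Big)=M,$$
where the equality is (1). For $\hat v=\max_{\mathcal P}p'\hat g$ it follows that
$$\hat v-v\le\max_{\mathcal P}p'u+\sum_j\bar p_j(\xi_j-u_j)_+\le(C_\eta+o_p(1))\,w_n.$$

In the other direction, $\hat v-v\ge\sum_jp_j^*\xi_j$ for any population optimum $p^*$. By (7), this sum has nonnegative mean. Its variance is at most
$$\frac{2}{\log M}\max_j(\bar p_jh_j)\sum_jp_j^*h_j=o(w_n^2).$$
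Thus $[\hat v-(C_\eta+\eta)w_n,\ \hat v+\eta w_n]$ covers $v$ with probability tending to one, uniformly in $F$. It is honest from some point on, so $\limsup L^*/w_n\le C_\eta+2\eta$. Let $\eta\downarrow0$.

*Lower bound.* Sort the types by share. Divide them into consecutive blocks of $2K$ types, with $K=\lfloor M/(\log M)^3\rfloor$, leaving fewer than $2K$ over. Call a block *good* if its largest share is at most $e^{1/\log M}$ times its smallest.

The logarithms of these within-block ratios sum to at most $A\log M$. So at most $A(\log M)^2$ blocks are not good, and the good blocks contain $(1-o(1))M$ types. In each good block, use half the types as rows and half as columns.

Let $G_0$ be uniform on $\{-\sigma,\sigma\}$. For a good block with largest share $\pi^*$, let $G_1$ be the law on $\{-\sigma,\sigma\}$ with mean $\sigma x$, where
$$x=\frac{1-2\eta}{\pi^*}\sqrt{\frac{\log M}{n}}.$$
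Uniformly over blocks, $x\to0$, $dG_1/dG_0\le2$, and $KL(G_1\|G_0)=(1+o(1))x^2/2$.

Use a Poisson sample of mean size $(1+\eta)n$. Each row-column cell of the block has expected size at most $r'=2(1+\eta)n\pi^{*2}$. For large $M$,
$$r'KL(G_1\|G_0)=(1+o(1))(1+\eta)(1-2\eta)^2\log M\le(1-\eta)\log M.$$
Apply Lemma 3 independently in the good blocks, and give all other cells $G_0$. The actual observations can be generated by thinning the processes in the lemma. The two laws of the data therefore differ by at most $1/M$ in total variation.

A nonzero row contributes at most $2\pi^*\sigma x=2(1-2\eta)w_n/M$ to the mean outcome. So $v\le v_0:=\sqrt\eta\,w_n$ with $\mathbb P_0$-probability at least $1-\sqrt\eta$.

With $\mathbb P_1$-probability at least $1-\sqrt\eta$, the block matchings together have at least $(1-\sqrt\eta)(1-o(1))M/2$ cells. Give each such cell $ab$ the weight $2\min(\pi_a,\pi_b)$, which is at least $2\pi^*e^{-1/\log M}$. Complete the allocation with pure cells. This shows that
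$$v\ge v_1:=(1-\sqrt\eta)(1-2\eta)(1-o(1))\,w_n.$$
The argument for (6) gives $L^*\ge v_1-v_0$ for small $\eta$ and large $M$. Let $\eta\downarrow0$.

Finally, every law in $\mathcal D$ has variance at most $1/4$. For $\sigma=1/2$, the laws used in the lower bound belong to $\mathcal D$ after a shift by $1/2$. This proves the last assertion. ∎

**Proposition 4:**

**Proof.** Proposition 2(i) gives the lower bound. For the upper bound, pass to a subsequence on which $t_n$ converges in $[0,\infty]$. If the limit is infinite, argue as in Proposition 2(iii).

Otherwise it suffices, by Proposition 2(ii), to show that $\omega(t,\varepsilon_n)\le(1+o(1))\,\omega(t_n)$. Take any $G_{0n},G_{1n}\in\mathcal F_\beta$ and $H_n\in\mathcal D$ with
$$\|G_{1n}-H_n\|\le2\varepsilon_n,\qquad KL(H_n\|G_{0n})\le(1+3\zeta)t_n.$$
Let $q_{0n},q_{1n}$ be the $\tau$-quantiles of $G_{0n},G_{1n}$.

*Case $t_n\to t_\infty\in(0,\infty)$.* The class $\mathcal F_\beta$ is weakly compact. Along a further subsequence, $G_{0n}\to G_0$ and $G_{1n}\to G_1$ weakly, and hence $H_n\to G_1$ weakly. Joint lower semicontinuity of $KL$ gives $KL(G_1\|G_0)\le t_\infty$.

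The limiting cdf's are strictly increasing on $[0,1]$, so the quantiles converge. Thus $\limsup(q_{1n}-q_{0n})\le\omega(t_\infty)$. By Lemma 1, $\omega(t_n)\to\omega(t_\infty)>0$.

*Case $t_n\to0$.* Take any $y\in[q_{0n},q_{1n})$ with $\beta(y-q_{0n})>2\varepsilon_n$. By (3), monotonicity of $kl$ and data processing,
$$kl\big(\tau+2\varepsilon_n,\ \tau+\beta(y-q_{0n})\big)\le kl\big(H_n(y),G_{0n}(y)\big)\le(1+3\zeta)t_n.$$
By Pinsker's inequality, both arguments on the left tend to $\tau$, uniformly in $y$. As $x,x'\to\tau$,
$$kl(x,x')=(1+o(1))\frac{(x-x')^2}{2\tau(1-\tau)}.$$
Let $y\uparrow q_{1n}$ and use $\varepsilon_n=o(\sqrt{t_n})$. This gives
$$\omega(t,\varepsilon_n)\le(1+o(1))\frac{\sqrt{2\tau(1-\tau)t_n}}{\beta}.$$
If no such $y$ exists, then $q_{1n}-q_{0n}\le2\varepsilon_n/\beta$, and the same bound holds.

For the reverse inequality, take a small $h>0$ and consider the intervals $[0,\tau]$, $[\tau,\tau+h]$ and $[\tau+h,1]$. Let $G_0$ and $G_1$ be uniform within each interval, with respective masses
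$$(\tau,\ \beta h,\ 1-\tau-\beta h)\qquad\text{and}\qquad(\tau-\beta h,\ \beta h,\ 1-\tau).$$
Their middle densities equal $\beta$, and their outer densities tend to one as $h\to0$. So both lie in $\mathcal F_\beta$ for small $h$. Their $\tau$-quantiles are $\tau$ and $\tau+h$, and
$$KL(G_1\|G_0)=\frac{\beta^2h^2}{2\tau(1-\tau)}+O(h^3).$$
Hence $\omega(t_n)\ge(1-o(1))\sqrt{2\tau(1-\tau)t_n}/\beta$, which matches the upper bound. Substituting $t_n=M^2\log M/(2n)$ gives the stated formula. ∎
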